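# Price Oracles: An Elementary Proof for Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant function market makers (CFMMs) are used both to exchange assets and to measure their prices. Angeris and Chitra showed that arbitrage drives a CFMM to report the prices of a reference market, and that a path deficient CFMM neither rewards split trades nor lets its reserves fall below a fixed bound. They also gave a one-variable formula for the value of the reserves. We prove these results without invoking a separation theorem, optimality conditions, or strong duality, and without conjugate calculus. The price statement follows from the last trade alone, and needs neither convexity nor path deficiency. The value formula, for a fee-free CFMM with a concave increasing trading function, follows by writing down the multiplier and comparing two slopes. We assume closed reachable sets where a minimum must be attained. Examples show that neither this assumption nor concavity can be dropped.

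## 1 Introduction

A CFMM holds reserves of several coins and accepts any trade that passes a fixed test. Uniswap, Balancer, and Curve are the standard examples. Other contracts read prices from these markets, so it matters whether self-interested traders keep the prices accurate, and whether they can empty the reserves.

**The oracle theorem.** Angeris and Chitra [1] answered both questions in a general framework, extending an earlier analysis of Uniswap [2]. Their paper has no numbered theorems. We take its main theorem to be the three results announced in its abstract: correct prices through a convex arbitrage problem, a lower bound on the reserves, and bounds on their value, including the exact dual formula.

**Earlier proofs.** In [1], prices come from supporting hyperplanes and first order optimality conditions. Values come from strong duality and two Fenchel conjugates, one quoted and one computed in an appendix. Later treatments work with concave differentiable trading functions [3], or with a cone built from a closed convex reachable set and the dual of that cone [4]. There are also direct proofs of the arbitrage results for two-coin swaps without fees [5] and for constant product markets with fees [6].

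**Borrowed ideas.** That a linear function is minimized exactly where it supports the feasible set is a textbook observation. The nesting of reachable sets is from [1], and Lee [7] studies markets as transition systems with no convexity. Our comparison of slopes is the classical one-dimensional step in the proof of the Hahn–Banach theorem [8, Theorem 3.2]. The arithmetic-geometric mean (AM–GM) inequality was applied to constant mean markets in [9].

**Summary.** The proof, in §2.2, is simpler in three ways. The price statement is proved with no structural assumption on the CFMM. One inequality gives the claims about splitting, draining, and growth of value; this part of [1] was already short, and we only condense it. The main saving is a second inequality, proved with a single convex combination, which replaces both the optimality conditions and strong duality. In the examples, AM–GM then replaces both conjugates.

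Some claims of [1] are false as printed, and we prove them in corrected form. The exact value formula needs concavity, where [1] asks only for quasiconcavity. Existence of an optimal trade and strict growth of value use closedness of the reachable set, which [1] takes for granted. Appendix A has the counterexamples. We also correct the constant mean value (§2.4) and a claim about fees (§3).

## 2 Constant function market makers

### 2.1 Definitions and statement

**Trades and reserves.** Reserves lie in a set $X\subseteq\mathbf R^n_+$. At reserves $R$, a CFMM offers a nonempty *trading set* $T(R)\subseteq \mathbf R^n_+\times\mathbf R^n_+$ of pairs $(\Delta,\Lambda)$, where the trader pays $\Delta$ and receives $\Lambda$. The *reachable set* is
$$
S(R)=\{R+\Delta-\Lambda \mid (\Delta,\Lambda)\in T(R)\}\subseteq X .
$$
After a trade from $R$ to $R'$, the CFMM *reports* the slopes of all hyperplanes supporting $S(R)$ at $R'$. These are the vectors $q\neq0$ with $q^T(x-R')\ge0$ for all $x\in S(R)$, and a choice of numéraire fixes their scale.

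**Arbitrage.** A reference market has prices $c$, with every $c_i>0$. A *strategy* is a sequence $R^0,\dots,R^m$ with $m\ge1$ and $R^i\in S(R^{i-1})$. The trader gains the coins that the reserves lose, so the payoff is $c^T(R^0-R^m)$. Finding the best single trade from $R$ is therefore the problem
$$
\text{minimize } c^Tx \quad\text{subject to } x\in S(R). \tag{1}
$$
Its infimum $p_R(c)\in[0,\infty)$ is the *value* of the reserves after arbitrage.

**Path deficiency.** Write $\operatorname{dint}S$ for the set of $x\in S$ such that $x\ge y$ for some $y\in S$ other than $x$. A CFMM is *path deficient* if $S(R')\subseteq S(R)$ whenever $R'\in S(R)$. It is *strictly* path deficient if $S(R')\subseteq\operatorname{dint}S(R)$ for all such $R'$.

**Main theorem.** *Fix positive prices $c$.*

*(a) Prices. For any CFMM, $c$ is reported after a trade from $R$ to $R'$ exactly when $R'$ solves (1). A strategy that ends with $c$ unreported can be strictly improved by changing its last trade. Problem (1) is convex if $T(R)$ is convex, and has a solution if $S(R)$ is closed in $\mathbf R^n$.*

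*(b) Reserves. If the CFMM is path deficient, every strategy satisfies*
$$
c^TR^m\ge p_{R^0}(c) \tag{2}
$$
*and $p_{R^m}(c)\ge p_{R^0}(c)$. Under strict path deficiency, the first inequality is strict if $m\ge2$, and the second is strict if $S(R^m)$ is closed.*

*(c) Value. Suppose $S(R)=\{x\in X\mid\psi(x)\ge k\}$ for some $\psi:X\to\mathbf R$, and let*
$$
g(\lambda)=\lambda k+\inf_{x\in X}\big(c^Tx-\lambda\psi(x)\big).
$$
*Then $p_R(c)\ge g(\lambda)$ for all $\lambda\ge0$. If $X$ is convex, $\psi$ is concave, and $\psi>k$ somewhere, then*
$$
p_R(c)=\max_{\lambda\ge0}g(\lambda), \tag{3}
$$
*and there is a maximizer $\lambda^\star$ such that $c$ is a supergradient of $\lambda^\star\psi$ at every solution of (1).*

**Discussion.** By (a), every optimal strategy leaves the correct prices reported. Convexity of (1) is the sense in which [1] calls arbitrage efficient.

Subtracting both sides of (2) from $c^TR^0$ shows that no strategy beats the single-trade optimum, and that splitting is strictly worse in the strict case. Taking $c=\mathbf 1$ gives the bound against draining,
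$$
\mathbf 1^TR^m\ge\inf_{x\in S(R^0)}\mathbf 1^Tx .
$$
By (a), this bound is positive if $S(R^0)$ is closed and omits $0$.

Part (c) describes a fee-free CFMM with $k=\psi(R)$. If $\psi$ is increasing on an orthant, then $\psi(R+\mathbf 1)>k$, as required. For $\lambda>0$, our $g(\lambda)$ is by definition the expression $\lambda k-\lambda(-\psi)^*(-c/\lambda)$ of [1, §2.5].

### 2.2 Proof of the main theorem

**Prices.** The statements "$c$ is reported" and "$R'$ solves (1)" both say that $c^Tx\ge c^TR'$ for all $x\in S(R)$. If this fails at the last trade of a strategy, some $x\in S(R^{m-1})$ has $c^Tx<c^TR^m$, and ending at $x$ pays more.

The set $S(R)$ is an affine image of $T(R)$, so it is convex when $T(R)$ is. If it is closed, pick $y\in S(R)$. Since $c$ is positive and reserves are nonnegative, $\{x\in S(R)\mid c^Tx\le c^Ty\}$ is compact, so the minimum is attained.

**Reserves.** We have $R^m\in S(R^{m-1})\subseteq\dots\subseteq S(R^0)$, which gives (2). In the strict case with $m\ge2$, the chain puts $R^m$ in $\operatorname{dint}S(R^0)$, so some point of $S(R^0)$ is strictly cheaper.

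For the second inequality, extend the strategy by one trade, apply (2), and take the infimum over that trade. The extended strategy has at least two trades, and the infimum is attained if $S(R^m)$ is closed. This gives the strict version.

**Value.** Write $p=p_R(c)$. For $\lambda\ge0$ and $x\in S(R)$ we have $g(\lambda)\le c^Tx-\lambda(\psi(x)-k)\le c^Tx$, so $g(\lambda)\le p$.

Now assume the remaining hypotheses of (c). Define a slope at each point with $\psi(x)\ne k$, and take its infimum over the points above level $k$:
$$
s(x)=\frac{c^Tx-p}{\psi(x)-k},\qquad \lambda^\star=\inf\{s(x)\mid \psi(x)>k\}.
$$
Such points exist and lie in $S(R)$, so $0\le\lambda^\star<\infty$. We claim that
$$
c^Ty-p\ \ge\ \lambda^\star(\psi(y)-k)\qquad\text{for all }y\in X. \tag{4}
$$
If $\psi(y)\ge k$, this follows from the definitions of $\lambda^\star$ and $p$. Otherwise write $\psi(y)=k-v$ with $v>0$, and take any $x$ with $\psi(x)=k+u$, $u>0$. By concavity, $z=(vx+uy)/(u+v)$ has $\psi(z)\ge k$. Hence
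$$
0\le (u+v)(c^Tz-p)=uv\,\big(s(x)-s(y)\big).
$$
Taking the infimum over $x$ gives $s(y)\le\lambda^\star$, and multiplying by $-v$ gives (4).

Inequality (4) says that $g(\lambda^\star)\ge p$, which proves (3). If $x^\star$ solves (1), then $c^Tx^\star=p$ and $\psi(x^\star)\ge k$, so (4) also gives
$$
c^T(y-x^\star)\ge\lambda^\star\big(\psi(y)-\psi(x^\star)\big)\qquad\text{for all } y\in X.
$$
This is the supergradient inequality. ∎

The proof is now complete. The next two subsections recover the consequences drawn in [1].

### 2.3 Reported and marginal prices

**Gradients.** In the concave case of (c), a solution $x^\star$ minimizes $c^Ty-\lambda^\star\psi(y)$ over $X$. If it is an interior point of $X$ at which $\psi$ is differentiable, then
$$
c=\lambda^\star\nabla\psi(x^\star). \tag{5}
$$
At such a point, proportionality holds without concavity, provided $q=\nabla\psi(x^\star)\ne0$. If $q^Td>0$, then $x^\star+td\in S(R)$ for small $t>0$, so $c^Td\ge0$. By continuity the same holds when $q^Td=0$. Applying this to $\pm d$ for each $d\perp q$, and then to $d=q$, shows that $c$ is a positive multiple of $q$.

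**Marginal prices.** A path deficient CFMM is *path independent* if $S(R')=S(R)$ for all $R'\in S(R)\setminus\operatorname{dint}S(R)$. Any solution $R'$ of (1) is such a point. In [1, §A.2], the cost of an output $\Lambda$ at $R'$ is defined as
$$
\inf\{c^T\Delta\mid R'+\Delta-\Lambda\in S(R')\}.
$$
As observed there, optimality of $R'$ over $S(R')=S(R)$ gives $c^T\Delta\ge c^T\Lambda$, with equality at $\Delta=\Lambda$. So the cost is $c^T\Lambda$, and the marginal price of coin $i$ is $c_i$.

### 2.4 Reserve values in practice

**Constant mean markets.** Let $\psi(x)=\prod_i x_i^{w_i}$ on $\mathbf R^n_+$, with positive weights summing to one, and let $k>0$. (Coins of weight zero can be withdrawn and ignored.) Put $K=\prod_i(c_i/w_i)^{w_i}$. Weighted AM–GM gives
$$
c^Tx=\sum_i w_i\,\frac{c_ix_i}{w_i}\ge K\psi(x).
$$
Equality holds at $x_i=kKw_i/c_i$, where $\psi(x)=k$. Therefore
$$
p_R(c)=k\prod_i(c_i/w_i)^{w_i}.
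$$
This known formula (cf. [9, §3.1]) gives $2k\sqrt{c_1c_2}$ for Uniswap. The expression $nk\prod_i c_i^{w_i}$ in [1] agrees with it only for equal weights.

**Curve.** Let $\psi(x)=\alpha\mathbf 1^Tx-\beta/\prod_i x_i$ on the open orthant, with $\alpha,\beta>0$. This function is increasing, and it is concave because $1/\prod_i x_i=\exp(-\sum_i\log x_i)$ is convex. Put $\bar\lambda=\min_i c_i/\alpha$. For $0\le\lambda\le\bar\lambda$,
$$
c^Tx-\lambda\psi(x)=\sum_i(c_i-\lambda\alpha)x_i+\frac{\lambda\beta}{\prod_i x_i}
$$
is a sum of $n+1$ nonnegative terms. Their geometric mean,
$$
G(\lambda)=\Big(\lambda\beta\prod_i(c_i-\lambda\alpha)\Big)^{1/(n+1)},
$$
does not depend on $x$. So AM–GM gives $g(\lambda)\ge\lambda k+(n+1)G(\lambda)$. For $0<\lambda<\bar\lambda$ this is an equality, since all the terms coincide at $x_i=G(\lambda)/(c_i-\lambda\alpha)$.

The set $S(R)$ is closed, because $\psi\to-\infty$ at each boundary point of the orthant. Thus (1) has a solution. Every entry of $\nabla\psi$ exceeds $\alpha$, so (5) gives $0<\lambda^\star<\bar\lambda$. Hence
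$$
p_R(c)=\max_{0\le\lambda\le\bar\lambda}\big(\lambda k+(n+1)G(\lambda)\big)\ \ge\ \frac k\alpha\min_i c_i ,
$$
where the last step takes $\lambda=\bar\lambda$. These are the formula and the lower bound of [1, §2.5].

## 3 Extensions and future work

**Trading fees.** Let $\psi$ be nondecreasing on the open or closed orthant, let $0<\gamma<1$, and accept a trade when
$$
\psi(R+\gamma\Delta-\Lambda)\ge\psi(R). \tag{6}
$$
According to [1, §2.3.1], this CFMM is strictly path deficient whenever $\psi$ is quasiconcave and strictly increasing. In fact, even ordinary path deficiency can fail for the Curve function, although it holds for constant mean markets (§A.3).

The price and reserve guarantees survive. Part (a) never used path deficiency. Also, $\psi$ cannot decrease along trades satisfying (6), as noted in [1, 3]. So $c^TR^m$ is at least the fee-free value at level $k=\psi(R^0)$, and the values in §2.4 remain lower bounds.

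As in [1], the reported price is read from the reachable set *before* the last trade. With fees, the exchange rate offered to the next trader can differ from it [6].

**Future work.** It would be useful to characterize the functions $\psi$ for which (6) is path deficient, since part (b) then reduces arbitrage to a single trade.

## 4 Conclusion

The guarantees of [1] rest on separate assumptions. The incentive to report correct prices uses only the trader's freedom to choose the last trade. The bounds on splitting and draining use nested reachable sets. Concavity enters the exact value formula once, through one convex combination of two points.

## A Miscellaneous proofs

The proof of the main theorem does not use this appendix.

### A.1 Closedness cannot be dropped

On the open orthant, let $T(R)$ consist of the nonnegative pairs with
$$
\Lambda_i\le\Delta_i+R_i\frac{\Delta_i}{1+\Delta_i},\qquad i=1,\dots,n.
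$$
The right side is continuous, concave, and increasing in $\Delta_i$. So $T(R)$ is closed and convex, and paying more or receiving less preserves feasibility, as [1] requires.

For fixed $\Delta_i$, the new reserve of coin $i$ ranges over $[R_i/(1+\Delta_i),\,R_i+\Delta_i]$. Thus every $S(R)$ is the whole open orthant and equals $\operatorname{dint}S(R)$. The CFMM is strictly path deficient, yet (1) has no solution and the value is always $0$.

### A.2 Quasiconcavity is not enough

The function $\psi(x)=x_1x_2$ is quasiconcave and strictly increasing on the open quadrant. For $k=1$ and $c=(1,1)$, the value is $2$. But $g(0)=0$, and taking $x=(t,t)$ with $t\to\infty$ shows that $g(\lambda)=-\infty$ for every $\lambda>0$. So (3) fails.

### A.3 Fees and path deficiency

**Strict path deficiency.** Rule (6) allows the null trade, so $R\in S(R)$. If $S(R)$ is closed, strict path deficiency would give $p_R(c)>p_R(c)$ by part (b), which is impossible.

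**Curve.** Take $\psi(x)=x_1+x_2-24/(x_1x_2)$ and $\gamma=1/2$. The following consecutive trades satisfy (6) with equality.

| $R$ | $\Delta$ | $\Lambda$ | $R+\gamma\Delta-\Lambda$ | both sides of (6) | new reserves |
|---|---|---|---|---|---|
| $(4,8)$ | $(8,0)$ | $(0,4)$ | $(8,4)$ | $45/4$ | $(12,4)$ |
| $(12,4)$ | $(8,0)$ | $(0,3)$ | $(16,1)$ | $31/2$ | $(20,1)$ |

A single trade from $(4,8)$ to $(20,1)$ needs $\Delta_1\ge16$, so $R+\gamma\Delta-\Lambda=(20,1)-\Delta/2\le(12,1)$. Since $\psi(12,1)=11<45/4$, the trade is rejected. This CFMM is therefore not path deficient.

**Constant mean markets.** Take positive reserves and let $h(r)=\min\{r,\,1-\gamma+\gamma r\}$. Among trades from $R$ to $x$, the left side of (6) is largest when $\Delta_i=\max\{x_i-R_i,0\}$. Hence $x\in S(R)$ exactly when $\prod_i h(x_i/R_i)^{w_i}\ge1$.

Multiplying these conditions for two consecutive trades gives path deficiency, provided $h(rt)\ge h(r)h(t)$ for all $r,t>0$. If $r,t\ge1$, the difference is $\gamma(1-\gamma)(r-1)(t-1)\ge0$. Otherwise we may assume $t\le1$, and then
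$$
h(r)h(t)=\min\{rt,\ (1-\gamma)t+\gamma rt\}\le h(rt).
$$

## References

[1] G. Angeris and T. Chitra. Improved price oracles: Constant function market makers. *Proceedings of the 2nd ACM Conference on Advances in Financial Technologies*, 80–91, 2020. Citations refer to the June 2020 version of arXiv:2003.10001.

[2] G. Angeris, H.-T. Kao, R. Chiang, C. Noyes, and T. Chitra. An analysis of Uniswap markets. arXiv:1911.03380, 2019.

[3] G. Angeris, A. Agrawal, A. Evans, T. Chitra, and S. Boyd. Constant function market makers: Multi-asset trades via convex optimization. arXiv:2107.12484, 2021.

[4] G. Angeris, T. Chitra, T. Diamandis, A. Evans, and K. Kulkarni. The geometry of constant function market makers. arXiv:2308.08066, 2023.

[5] M. Bartoletti, J. H. Chiang, and A. Lluch-Lafuente. A theory of automated market makers in DeFi. arXiv:2102.11350, 2021.

[6] M. Dessalvi, M. Bartoletti, and A. Lluch-Lafuente. A formal approach to AMM fee mechanisms with Lean 4. arXiv:2602.00101, 2026.

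[7] R. Lee. All AMMs are CFMMs. All DeFi markets have invariants. A DeFi market is arbitrage-free if and only if it has an increasing invariant. arXiv:2310.09782, 2023.

[8] W. Rudin. *Functional Analysis*, 2nd edition. McGraw-Hill, 1991.

[9] G. Angeris, A. Evans, and T. Chitra. Replicating market makers. arXiv:2103.14769, 2021.
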